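# Optimal Numbers of Trial Bases for Off-Grid Spectra in Compressed-Sensing Phase Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing needs a basis in which the signal is sparse, but the energies in quantum phase estimation (QPE) do not lie on a Fourier grid. Yi, Zhou and Takahashi try about $1/\sigma$ shifted Fourier bases, which gives error $\sigma$ when the dominant frequencies share a shift. We determine what can be gained from arbitrary trial bases, for signals that are long compared with all other parameters. Fix $S$ and $m$, and require that half of all spectra with $S$ frequencies have an $mS$-term approximation of relative error $\sigma$. The optimal number of unitary trial bases is $\Theta(\sigma^{-S})$ for every $m$. Allowing any fixed condition number $\kappa>1$ lowers it to $\Theta(\sigma^{-S/m})$. With a fixed number $J$ of bases of the latter kind, the optimal sparsity for an arbitrary single frequency is $(4/(\pi^2J)+o(1))\ln^2(1/\sigma)$. These bounds concern the sparse representation used by the method, and not all QPE algorithms.

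## 1 Introduction

Many QPE algorithms for early fault-tolerant devices estimate $\langle\Phi|e^{-\mathrm iHt}|\Phi\rangle$ by Hadamard tests and extract the energies classically [2, 3]. If $|\Phi\rangle$ overlaps with few eigenstates, this signal has few frequencies. Yi, Zhou and Takahashi [1] used compressed sensing to recover it from a polylogarithmic number of evolution times.

Their main obstacle is *basis mismatch*: a frequency between two grid points is not sparse in the Fourier basis. They therefore solve one $\ell_1$ minimization for each of $J$ shifted Fourier bases. Up to logarithmic factors, error $\sigma$ takes $J\approx1/\sigma$ trials, and this factor appears in the classical runtime. The dominant frequencies must also lie near one common shifted grid.

Shifted Fourier bases are only one possible choice, which raises three questions.

- Can better trial bases reduce the number $1/\sigma$, perhaps at the price of a few more nonzero coefficients?
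- How many trial bases does it take to remove the common-shift assumption?
- How sparse can the signal be made with a bounded number of trials?

We answer them with lower bounds and matching constructions.

**Theorem 1 (Informal).** *Let the signal be sufficiently long, and let $\sigma\to0$ with $S,m,J$ and $\kappa>1$ fixed.*

1. *Representing half of all $S$-frequency spectra with $mS$ terms and relative error $\sigma$ takes $\Theta(\sigma^{-S})$ unitary bases.*
2. *The same task takes $\Theta(\sigma^{-S/m})$ bases of condition number at most $\kappa$.*
3. *With $J$ bases of condition number at most $\kappa$, representing all spectra takes $\Theta(SJ^{-1/S}\ln^2(1/\sigma))$ terms. For $S=1$ the leading constant is $4/\pi^2$.*

Thus the grid shift of [1] has the optimal order among all unitary families, and extra coefficients do not improve its exponent. An arbitrarily small fixed departure from unitarity does improve it once $m\ge2$.

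Section 2 gives the model and the ideas. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Main idea

### 2.1 Setup

Write $\mathbf e(u)=e^{2\pi\mathrm iu}$. For signal length $N$, we measure a frequency $f$ in grid units, $x=Nf\in\mathbb R/N\mathbb Z$, and put

$$a(x)_t=N^{-1/2}\mathbf e(-xt/N),\qquad 0\le t<N.$$

A *spectrum* is a tuple $(x_1,\dots,x_S)$. Up to normalization, its QPE signals are $y=\sum_ip_ia(x_i)$ with $p_i>0$. Vector norms are Euclidean, and inner products are linear in the second argument.

A *$\kappa$-basis* is a complex $N\times N$ matrix $B$ with singular values in $[1,\kappa]$. A $1$-basis is unitary. The best $s$-term error is

$$d_s(y,B)=\min_{\|z\|_0\le s}\|y-Bz\|.$$

The basis *covers* a spectrum if $d_s(y,B)\le\sigma\|y\|$ for all its signals. A family covers a spectrum if some member does. Our lower bounds use only the signal with equal weights.

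| Notation | Meaning |
|---|---|
| $S$ | number of frequencies |
| $s$ | number of nonzero coefficients |
| $J$ | number of trial bases |
| $\sigma$, $\lambda$ | relative error, and $\lambda=\ln(1/\sigma)$ |
| $\rho_S(B;s,\sigma)$ | fraction of $(\mathbb R/N\mathbb Z)^S$ covered by $B$ |

**Convention.** In every statement, $N$ is sufficiently large in terms of the other parameters, uniformly in the bases.

The trial bases of [1] are the unitary matrices $F_\nu$ with columns $a(k+\nu)$. That paper uses real coefficients and a maximum-norm error. Allowing complex coefficients and a mean-square error only makes approximation easier.

### 2.2 Previous work

Chi et al. [4] quantified the damage caused by basis mismatch. Remedies include adjusting the grid to the data [5], adding derivative atoms [6], using Slepian dictionaries [7], and optimizing over a continuum of frequencies [8]. The last approach has been applied to QPE in [9]. Recent Fisher-information bounds for QPE [10] concern quantum runtime, which is a different resource.

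Optimizing $s$-term approximation over the basis is a classical topic [11]. Wavelet compression of singular kernels [12] uses a logarithmic number of coefficients at each scale, so squared logarithms are familiar in this setting. A product of logarithms also governs the transition region of prolate eigenvalues [13]. We are not aware of earlier work that finds the optimal number of trial bases, or the constant and the dependence on $J$ in part 3 of Theorem 1.

We borrow several tools. The last counting step of Lemma 2 is a version of the depth-two bound for weak superconcentrators of Dolev, Dwork, Pippenger and Wigderson [14]. The trace comparison in Lemma 4 is in the style of Ramanathan and Steger [15]. Construction 2 uses Taylor atoms as in [6]. Lemma 5 starts from Meyer-type wave packets [16] with Gevrey windows [17].

### 2.3 Why the ends of the time window matter

Because the signal is cut off sharply in time, $\langle a(\xi),a(x)\rangle$ decays only like $1/|x-\xi|$.

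Suppose a unitary basis represents many pairs of nearby frequencies $x,x'$. The inner products of the differences $a(x)-a(x')$ with the other represented vectors form a scaled and slightly perturbed Cauchy matrix. Unitarity factors this matrix through the sparse coefficients. But its interlaced submatrices all have full rank, and no very sparse factorization has that property. This gives part 1.

A nonunitary basis can absorb these long-range inner products in its Gram matrix. Only a local obstruction remains: an $m$-dimensional space follows the curve $a(x)$ for a length of order $\sigma^{1/m}$. This gives part 2.

For part 3, consider a basis vector used on a frequency set of measure $D$. Analyticity forces its dual vector to avoid both ends of the time window, for a fraction of order $\lambda/D$ of its length. The basis must still span those times, so many vectors have large $D$. Summing over $D$ gives the constant $4/\pi^2$.

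## 3 Main results

### 3.1 Constructions

Divide $[0,N)$ into $10S^2$ blocks with integer endpoints and lengths differing by at most one.

**Construction 1 (unitary).** Let $q=\lceil4\pi/\sigma\rceil$. For each block, draw an independent uniform shift $\nu\in\{0,1/q,\dots,1-1/q\}$, and take the columns $a(k+\nu)$ for the integers $k$ in that block. Replace the resulting matrix by a unitary factor of its polar decomposition.

**Construction 2 (nearly unitary).** Let $L$ be large in terms of $s$ and $\kappa>1$. For each block, draw an independent uniform $\nu\in[0,L)$, and keep the points of $\nu+L\mathbb Z$ in that block at distance at least $L$ from its ends. For each kept point $\xi$, take the columns

$$\big(P_r(t/N)\,a(\xi)_t\big)_t,\qquad 0\le r<s,$$

where $P_r$ are the orthonormal Legendre polynomials on $[0,1]$. Append an orthonormal basis of the orthogonal complement, and rescale so that the least singular value is one.

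### 3.2 Statement of the main theorems

The first lemma reduces the lower bounds to one frequency.

**Lemma 1.** *Let $B$ be a $\kappa$-basis. Outside a set of spectra of relative measure at most $3S^2N^{-1/2}$, every covered spectrum admits integers $s_i\ge0$ with*

$$\sum_is_i\le s,\qquad\sum_id_{s_i}(a(x_i),B)^2\le2\kappa^2S\sigma^2.$$

The next three bound the set of frequencies that one basis can cover.

**Lemma 2.** *Every unitary $B$ satisfies $\rho_1(B;s,\sigma)\le C^{s+1}\sigma$, where $C$ is absolute.*

**Lemma 3.** *For $s\ge1$, every $\kappa$-basis satisfies $\rho_1(B;s,\sigma)\le C(s,\kappa)\,\sigma^{1/s}$.*

**Lemma 4.** *Fix $\kappa\ge1$. As $\sigma\to0$, uniformly over $s$ and over $\kappa$-bases,*

$$\rho_1(B;s,\sigma)\le\frac{\pi^2s}{4\lambda^2}+o(1).$$

The last bound is attained on periodic sets.

**Lemma 5.** *Fix $\kappa>1$, $\epsilon_0>0$, and a finite union of arcs $Y\subset\mathbb R/\mathbb Z$ of measure $\delta>0$. For sufficiently small $\sigma$, put $\Omega=N/\lfloor N/\lambda^4\rfloor$. There are a $\kappa$-basis $B$ and an integer $s\le(4\delta/\pi^2+\epsilon_0)\lambda^2$ such that $d_s(a(x),B)\le\sigma$ whenever $x/\Omega\in Y$.*

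These lemmas are proved in Appendix C. Appendix B derives the two main theorems from them.

**Theorem 2 (Fixed sparsity).** *Let $1\le S\le s$ and $0<\sigma<1$.*

*(a) Every unitary basis satisfies $\rho_S\le C^s\sigma^S$, where $C$ is absolute. Some family of at most $(14/\sigma)^S$ unitary bases covers half of all spectra.*

*(b) Let $\kappa>1$ and*

$$\gamma=\min\Big\{\sum_{i=1}^S\frac1{s_i}\ :\ s_i\in\mathbb Z_{\ge1},\ \sum_is_i\le s\Big\}.$$

*There is $C=C(s,\kappa)$ such that every $\kappa$-basis satisfies $\rho_S\le C\sigma^\gamma$, and some family of at most $C\sigma^{-\gamma}$ such bases covers half of all spectra.*

A union bound turns the estimates on $\rho_S$ into matching lower bounds on $J$. For $s=mS$ we have $\gamma=S/m$.

*Remark.* Take the $J=\lceil4\pi/\sigma\rceil$ bases $F_{j/J}$, as in [1]. Since $\|a(x)-a(x')\|\le2\pi|x-x'|$, the basis $F_{j/J}$ covers the widely separated spectra contained in $\mathbb Z+[j/J,(j+1)/J)$. The family therefore covers a fraction at least $(1-o(1))J(\sigma/14)^S$. By Theorem 2(a), no unitary family of the same size covers more than $C^sJ\sigma^S$.

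**Theorem 3 (Fixed number of trials).** *Fix $S,J\ge1$ and $\kappa>1$. Let $s^*$ be the least sparsity for which $J$ $\kappa$-bases cover all spectra. For $S=1$, as $\sigma\to0$,*

$$s^*=\Big(\frac4{\pi^2J}+o(1)\Big)\ln^2\frac1\sigma .$$

*For every $S$,*

$$e^{-1}SJ^{-1/S}-o(1)\le\frac{\pi^2s^*}{4\lambda^2}\le2e\,SJ^{-1/S}+o(1).$$

*The lower bounds also hold for $\kappa=1$.*

## 4 Discussions

The restriction in [1] to special spectra is not caused by the choice of Fourier bases. At any fixed sparsity, a unitary family needs order $\sigma^{-S}$ members to cover typical spectra. Improving the exponent requires both extra coefficients and a departure from unitarity. Theorem 3 gives the sparsity at which a bounded number of trials suffices.

Our results have two limits of scope. First, they count the bases in a family fixed in advance. They do not bound the runtime of methods that taper the data, use redundant dictionaries, or search a large family without visiting every member. Second, the constructions establish sparse representations. We have not analyzed a complete noisy QPE algorithm built on them.

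Three questions remain open.

- Can exactly unitary bases attain the constant in Theorem 3? Our construction has condition number $1+O(\lambda^{-1/2})$.
- What is the best dependence on $s$ in Lemma 2?
- How do the answers change when $N$ is only moderately large compared with $1/\sigma$?

## A Standard results

**Fact 1** (a consequence of Hilbert's inequality [18]). Let $\mathsf A$ have columns $a(\xi)$, with the $\xi$ at mutual distance at least $L$ in $\mathbb R/N\mathbb Z$. If $\Pi_n$ projects onto the coordinates $t<n$, then $\|\mathsf A^\dagger\Pi_n\mathsf A-(n/N)I\|\le1/L$.

**Fact 2** (sunflower lemma [19]). A list of more than $s!\,k^{s+1}$ sets of size $s$, with repetitions allowed, has $k$ members whose pairwise intersections all equal one set, called the core.

**Fact 3.** If $\sum_is_i\le s$ and $d_{s_i}(a(x_i),B)\le\sigma/\sqrt{2S}$ for all $i$, then $B$ covers $(x_1,\dots,x_S)$.

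Indeed, extend $y_t$ to negative $t$ by its formula. Nonnegativity of the Fejér kernel gives

$$\|y\|^2\ge\tfrac12\sum_{|t|<N}(1-|t|/N)|y_t|^2\ge\tfrac12\sum_ip_i^2 .$$

Hence $\sum_ip_i\le\sqrt{2S}\|y\|$, and the triangle inequality applies.

## B Proof of Theorems 2 and 3

### B.1 Bounds on $\rho_S$

For Theorem 2(a), apply Lemma 1 and put $n_i=\max(1,\lceil d_{s_i}(a(x_i),B)/\sigma\rceil)$. Cauchy–Schwarz gives $\sum_in_i\le3S$. There are at most $2^{s+S}$ choices of $(s_i)$ and $2^{3S}$ choices of $(n_i)$. By Lemma 2, each choice accounts for a fraction at most

$$\prod_iC^{s_i+1}n_i\sigma\le C^{s+S}(3\sigma)^S.$$

The exceptional set of Lemma 1 has measure below $\sigma^S$ for large $N$. Since $S\le s$, the bound follows.

For (b), we may assume $\sigma':=\sqrt{2S}\kappa\sigma<1$. Lemma 1 gives $d_{s_i}(a(x_i),B)\le\sigma'$, which forces $s_i\ge1$. Apply Lemma 3 to each coordinate and sum over $(s_i)$.

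### B.2 The families in Theorem 2

Call a spectrum *generic* if its points lie in different blocks and at distance at least $\sqrt N$ from all block ends. At least $90\%$ of spectra are generic.

In Construction 1, let $U$ be the matrix before the polar decomposition. Its columns within a block are orthonormal. Between blocks, use $|\langle a(x),a(x')\rangle|\le\min(1,1/(2\operatorname{dist}(x,x')))$. Comparing singular values gives

$$\|B-U\|_F^2\le\|U^\dagger U-I\|_F^2=O(S^2\log N).$$

So all but $o(N)$ columns change by at most $N^{-1/4}$.

For a fixed generic spectrum, with probability $q^{-S}$ each $x_i$ lies in $[x_i',x_i'+1/q)$ for a column $a(x_i')$ of $U$. The differences $a(x_i)-a(x_i')$ then have norm at most $\sigma/2$. Their mutual inner products are $o(1)$, as are those of the $a(x_i)$. Hence $B$ covers the spectrum unless one of these columns is exceptional.

Now draw $q^S\le(14/\sigma)^S$ independent bases. The expected covered fraction is at least $0.9(1-e^{-1})-o(1)>1/2$.

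In Construction 2, Fact 1 and summation by parts give

$$\mathsf A^\dagger\operatorname{diag}\big(P_r(t/N)P_{r'}(t/N)\big)\mathsf A=\delta_{rr'}I+O_s(1/L)$$

in operator norm. So $B$ is a $\kappa$-basis for large $L$. Taylor's theorem gives $d_r(a(x),B)\le(2\pi|x-\xi|)^r$ for $1\le r\le s$ and every kept point $\xi$.

Choose $(s_i)$ attaining $\gamma$. By Fact 3, each generic spectrum is covered with probability at least

$$\prod_i\frac{(\sigma/\sqrt{2S})^{1/s_i}}{\pi L}\ge c(s,\kappa)\sigma^\gamma.$$

Drawing $\lceil1/(c\sigma^\gamma)\rceil$ independent bases finishes the proof as before. ∎

### B.3 Proof of Theorem 3

Let $s(x)$ be the least $r$ with $d_r(a(x),B)\le\sqrt{2S}\kappa\sigma$. For uniform $x$, put $Z=\pi^2s(x)/(4\lambda^2)$. Lemma 4 gives $\Pr[Z\le\theta]\le\theta+\epsilon$ for all $\theta\ge0$, with $\epsilon=o(1)$. Thus $Z+\epsilon$ stochastically dominates a uniform variable on $[0,1]$.

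With $\theta=\pi^2s/(4\lambda^2)$, Lemma 1 now yields

$$\rho_S\le(\theta+S\epsilon)^S/S!+3S^2N^{-1/2}.$$

If $J$ bases cover all spectra, then $\theta\ge(S!/J)^{1/S}-o(1)$. This proves both lower bounds.

For the upper bounds, let $n\ge S$ be the largest integer with $\binom nS\le J$. Divide $\mathbb R/\mathbb Z$ into $n$ equal arcs. Apply Lemma 5, with error $\sigma/\sqrt{2S}$, to every union of $S$ arcs. The period $\Omega$ is the same each time, so every spectrum lies in one of the resulting periodic sets.

By Fact 3, $\theta=S^2/n+o(1)$ suffices. For $S=1$ we have $n=J$. In general $J<\binom{n+1}S\le(2en/S)^S$, so $S^2/n\le2eSJ^{-1/S}$. ∎

## C Proof of technical lemmas

Write $c(x)=B^{-1}a(x)$. The distance from $a(x)$ to the span of the columns indexed by $A$ lies between $\|c(x)_{A^c}\|$ and $\kappa\|c(x)_{A^c}\|$.

In Lemmas 2–4, let $X=\{x:d_s(a(x),B)\le\sigma\}$ and $\delta=|X|/N$. The set $X$ is closed. For $x\in X$, choose measurably a support $A(x)$ of size $s$ that achieves error at most $\sigma$.

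### C.1 Proof of Lemma 1

For uniform $x$ we have $\mathbb E\,a(x)a(x)^\dagger=I/N$, and so $\mathbb E\,c(x)c(x)^\dagger\preceq I/N$. For $i\ne j$, each of

$$|\langle a(x_i),a(x_j)\rangle|^2,\qquad|\langle c(x_i),c(x_j)\rangle|^2,\qquad\sum_k|c_k(x_i)c_k(x_j)|^2$$

therefore has mean at most $1/N$. By Markov's inequality, all are at most $N^{-1/2}$ outside a set of the stated measure.

Take a covered spectrum outside this set, and let $y=\sum_ia(x_i)$. Then $\|y\|^2=S+o(1)$, so some $A$ with $|A|\le s$ satisfies $\|(B^{-1}y)_{A^c}\|^2\le S\sigma^2+o(1)$.

Partition $A$ into sets $A_i$ by assigning $k$ to an $i$ that maximizes $|c_k(x_i)|$. The other values $|c_k(x_j)|$ are at most $N^{-1/8}$. Hence

$$\|(B^{-1}y)_{A^c}\|^2=\sum_i\|c(x_i)\|^2-\sum_i\sum_{k\in A_i}|c_k(x_i)|^2+o(1)=\sum_i\|c(x_i)_{A_i^c}\|^2+o(1).$$

Take $s_i=|A_i|$. ∎

### C.2 Proof of Lemma 2

Put $L=\lceil e^{6s+2}\rceil$ and suppose that $\delta>640\pi L^5\sigma$. We derive a contradiction. Let $\Delta=8L$ and $\Lambda=4L^2\Delta/\delta$.

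**Step 1: choosing $L$ pairs.** Let $w_k=|X\cap[k/2,(k+1)/2]|$ for $0\le k<2N$. Keep one residue class of $k$ modulo $\Delta$ on which $\sum w_k\ge\delta N/\Delta$. In each of its cells with $w_k>0$, choose $x_k,x_k'\in X$ with $|x_k-x_k'|\ge w_k$.

The intervals $[x_k-\Lambda w_k,x_k)$ lie in $[-N,N]$ and have total length at least $4L^2N$. Some point $x_*$ belongs to at least $2L^2$ of them. The corresponding points satisfy

$$0<r(x_k):=x_k-x_*\le\Lambda w_k.$$

Sort them into the classes $r\in[\Delta^i,\Delta^{i+1})$. Either one class has $L$ points or at least $2L$ classes are occupied. We can therefore select $L$ points such that

- (i) all values of $r$ are within a factor $\Delta$, or
- (ii) successive values of $r$ have ratio at least $\Delta$.

**Step 2: interlaced submatrices.** Take any selected points $\xi_1<x_1<\dots<\xi_m<x_m$, so that $m\le L/2$. Let $x_i'$ be the partner of $x_i$. As $N\to\infty$,

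$$\langle a(\xi),a(x)\rangle\to K(\xi-x),\qquad K(v)=\frac{\mathbf e(v)-1}{2\pi\mathrm iv},$$

uniformly for bounded $\xi-x$. All our distances are bounded in terms of $s$ and $\sigma$. We have the identity

$$K(\xi-x)-K(\xi-x')=\frac{\mathbf e(\xi)(\mathbf e(-x)-\mathbf e(-x'))}{2\pi\mathrm i(\xi-x)}+\frac{\mathbf e(\xi-x')-1}{2\pi\mathrm i}\Big(\frac1{\xi-x}-\frac1{\xi-x'}\Big).$$

Here $|\mathbf e(-x)-\mathbf e(-x')|\ge4|x-x'|$ and $|\xi-x'|\ge(\Delta-1)/2$. Consequently

$$G_{ij}:=K(\xi_j-x_i)-K(\xi_j-x_i')=\omega_i\,\frac{1+\theta_{ij}}{x_i-\xi_j}\,\mathbf e(\xi_j),$$

where $|\omega_i|\ge2r(x_i)/(\pi\Lambda)$ and $|\theta_{ij}|\le1/(\Delta-1)$. We claim that the least singular value of $G$ is at least $1/(\pi\Lambda\Delta)$.

In case (i), let $R$ be the largest selected value of $r$, and expand

$$\prod_i\frac{z-x_i}{z-\xi_i}=1-\sum_j\frac{\beta_j}{z-\xi_j}.$$

Interlacing gives $\beta_j>0$, and $\sum_j\beta_j=\sum_j(x_j-\xi_j)\le R$. Setting $z=x_i$ gives $\sum_j\beta_j/(x_i-\xi_j)=1$. Subtracting two such equations shows that the rows of $(\sqrt{\beta_j}/(x_i-\xi_j))$ are orthogonal. By Cauchy–Schwarz, their squared norms are at least $1/R$.

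So $(\sqrt{\alpha_i\beta_j}/(x_i-\xi_j))$ is an orthogonal matrix for some $\alpha_i\in(0,R]$. The factors $1+\theta_{ij}$ change it by at most $\sqrt m/(\Delta-1)\le1/2$ in Frobenius norm. Hence $((1+\theta_{ij})/(x_i-\xi_j))$ has least singular value at least $1/(2R)$. Since $r(x_i)\ge R/\Delta$, the claim follows.

In case (ii), the entry $r(x_i)(1+\theta_{ij})/(x_i-\xi_j)$ is within $4/\Delta$ of $1_{j\le i}$. The matrix $(1_{j\le i})$ has a bidiagonal inverse of norm at most $2$, and the perturbation has norm at most $4m/\Delta\le1/4$. So the least singular value of $G$ is at least $1/(2\pi\Lambda)$, which again proves the claim.

**Step 3: shared indices.** Replace $K(\xi-x)$ by $\langle a(\xi),a(x)\rangle$, and then replace each vector by its projection onto its chosen columns. Each entry of $G$ changes by at most $5\sigma$. The total change has norm at most $5\sigma L/2<1/(\pi\Lambda\Delta)$, so the new matrix still has rank $m$.

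Give each selected point the index set $A(x)\cup A(x')$, of size at most $2s$. Because $B$ is unitary, the rank of the new matrix is at most the number of indices that occur both at a row point and at a column point. Any $Z$ selected points can be split alternately into columns and rows, leaving at most one unused. Thus at least $(Z-1)/2$ indices occur at two or more of these $Z$ points.

**Step 4: counting.** Let index $k$ occur at $D_k$ selected points, so $\sum_kD_k\le2sL$. Keep each point independently with probability $p$. Taking expectations in Step 3 gives

$$\frac{pL-1}2\le\sum_k\min\Big(1,\frac{p^2D_k^2}2\Big).$$

Integrate against $dp/p^2$ on $[1/L,1]$. The left side is at least $L(\ln L-1)/2$. The right side is at most $\sqrt2\sum_kD_k$. Hence $\ln L\le1+4\sqrt2\,s$, contrary to the choice of $L$. ∎

### C.3 Proof of Lemma 3

Fix an interval $I$ of length $1/2$. Consider $s+1$ points of $I$ at mutual distance at least $w$, and the matrix with columns $a(x)$ at these points. Put $h=\lfloor N/(s+1)\rfloor$.

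For each $t<h$, the rows $t,t+h,\dots,t+sh$ form $N^{-1/2}$ times a Vandermonde matrix times a diagonal unitary. The nodes are $2w/(s+1)$-separated. By Lagrange interpolation, the Vandermonde matrix has inverse of norm $O_s(w^{-s})$. Summing over $t$ shows that the full matrix has least singular value at least $c_sw^s$. Therefore, for any index set $A_0$ with $|A_0|\le s$, one of the points satisfies

$$\|c(x)_{A_0^c}\|\ge c_0w^s,\qquad c_0=c_0(s,\kappa)>0.\tag{1}$$

Let $n=n(s,\kappa)$ be large and define $w$ by $c_0w^s=8n\sigma$. It suffices to show that $X\cap I$ has no $w$-separated subset with more than $s!(n+s)^{s+1}$ points, since this gives $|X\cap I|=O_{s,\kappa}(w)$.

Otherwise, Fact 2 gives $n+s$ such points whose supports form a sunflower with core $A_0$. Put $f(x)=c(x)_{A_0^c}$. By (1), there are $n$ of them, $x_1<\dots<x_n$, with $\|f(x_i)\|\ge8n\sigma$.

The unit vector $v_i=f(x_i)/\|f(x_i)\|$ has norm at most $1/(8n)$ outside $A(x_i)\setminus A_0$. These index sets are disjoint, so $|\langle v_i,v_j\rangle|\le1/(4n)$ for $i\ne j$.

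By (1) again, some $x_0\in I$ has $\|f(x_0)\|\ge c_0(2s)^{-s}$. Define $v_0$ in the same way, and set

$$g=\sum_{i=1}^n(-1)^iv_i\pm\tfrac12v_0,\qquad F(x)=\operatorname{Re}\langle g,f(x)\rangle.$$

Choose the sign so that $|F(x_0)|\ge\|f(x_0)\|/2$. The signs of $F(x_1),\dots,F(x_n)$ alternate, so $F$ has at least $n-1$ zeros in $I$.

The function $F$ extends to an entire function with $|F(z)|\le(n+1)e^{2\pi|\operatorname{Im}z|}$. Jensen's formula on $|z-x_0|\le1$ gives

$$2^{n-1}\le2(n+1)e^{2\pi}(2s)^s/c_0,$$

which fails for large $n$. ∎

### C.4 Proof of Lemma 4

We may assume $s\le\lambda^2$ and $\delta>0$. Extend all frequency sets periodically to $\mathbb R$. For $g\in\mathbb C^N$, put

$$\hat g(z)=N^{-1/2}\sum_tg_t\mathbf e(zt/N).$$

This function is bounded and analytic in the upper half-plane, and $\int_0^N|\hat g|^2=\|g\|^2$.

Let $b_k$ be the columns of $(B^{-1})^\dagger$. If $x\in X$ and $g\in\operatorname{span}\{b_k:k\notin A(x)\}$, biorthogonality gives

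$$|\hat g(x)|=|\langle a(x),g\rangle|\le\sigma\|g\|.\tag{2}$$

Let $E_k=\{x\in X:k\in A(x)\}$, with measure $|E_k|$ per period. Let $n(D)$ count the indices with $|E_k|>D$, and call the other indices *light*. We will prove, uniformly for $\lambda^3\le D\le e^{2\lambda}$, that

$$n(D)\ge\frac ND\Big(\frac{4\delta^2\mu}{\pi^2}-o(\lambda)\Big),\qquad\mu=\lambda-\tfrac12\ln D.\tag{3}$$

Integrating (3) gives

$$s\delta N=\sum_k|E_k|=\int_0^\infty n(D)\,dD\ge\Big(\frac{4\delta^2}{\pi^2}-o(1)\Big)N\lambda^2.$$

Solving this quadratic inequality for $\delta$ proves the lemma.

**Step 1: the delay function.** Put $W=\lambda D$. Let $X_x$ consist of the $\xi\in X$ with $|\xi-x|<W$ for which the interval centered at $x$ of radius $|\xi-x|$ meets $X$ in measure greater than $D$. Define

$$\tau(x)=\frac\mu{2\pi^2}\int_{X_x}\frac{d\xi}{(\xi-x)^2}.$$

Points of $X_x$ satisfy $|\xi-x|>D/2$, so $\tau\le\lambda/D$.

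For $\xi\in X$, let $\ell_+(\xi)=\sup\{\ell:|X\cap[\xi,\xi+\ell]|\le D\}$, and define $\ell_-$ to the left in the same way. Over one period, Fubini's theorem gives $\int_X\ell_\pm=ND$. Hence $\int_X\ell_\pm^{-1}\ge\delta^2N/D$ by Cauchy–Schwarz. Since $\xi\in X_{\xi\pm v}$ for $\ell_\pm(\xi)/2<v<W$,

$$\int_0^N\tau\ge\frac\mu{2\pi^2}\int_X\Big(\frac2{\ell_+}+\frac2{\ell_-}-\frac2W\Big)\ge\frac ND\Big(\frac{2\delta^2\mu}{\pi^2}-1\Big).\tag{4}$$

**Step 2: decay in the upper half-plane.** Fix $x$. The sets $E_k\cap(x-W,x+W)$ have total measure at most $2sW$. We can thus divide the light indices into at most $1+4s\lambda$ groups, each of total measure at most $D$ in this window. To do so, repeatedly merge two groups of measure at most $D/2$.

Let $g$ be a unit vector in the span of the $b_k$ from one group. By (2), $|\hat g|\le\sigma$ on a set $F$ obtained from $X\cap(x-W,x+W)$ by deleting measure at most $D$.

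Put $\eta=D/\sqrt\lambda$. For $\operatorname{Im}z=\eta$, the Poisson kernel satisfies

$$\mathcal P_z(\xi)=\frac\eta{\pi|\xi-z|^2}\ge\frac\eta{\pi(|\xi-x|+|z-x|)^2}.$$

The integral of the right side over $F$ is smallest when the deleted points are those nearest to $x$. Using $(1+v)^{-2}\ge1-2v$, we obtain

$$\mu\int_F\mathcal P_z\ge2\pi\eta\tau(x)\Big(1-\frac{4|z-x|}D\Big)\ge2\pi\eta\tau(x)-\frac{8\pi|z-x|}\eta.$$

On the real line, $|\hat g|^2\le e^{-2\mu1_F}(|\hat g|^2+1/D)$, because $\sigma^2=e^{-2\mu}/D$. The periodized Poisson kernel is at most $1/(\pi\eta)+1/N$. Subharmonicity of $\ln|\hat g|$ and Jensen's inequality now give

$$|\hat g(z)|\le\sqrt{3/\eta}\,\exp\big(-2\pi\eta\tau(x)+8\pi|z-x|/\eta\big).\tag{5}$$

**Step 3: test vectors.** Put $h=\eta\lambda^{-1/8}$ and $T_0=\lambda^{1/4}/\eta=\lambda^{3/4}/D$. Define

$$G(u)=(2h^2)^{1/4}e^{-\pi h^2u^2},\qquad(\phi_{x,T})_t=G(t/N-T)\,a(x)_t.$$

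Since $\int G^2=1$, Parseval's identity gives

$$\int_{\mathbb R}\int_0^N\phi_{x,T}\phi_{x,T}^\dagger\,dx\,dT=I.\tag{6}$$

Fourier inversion for $G$ gives

$$\langle\phi_{x,T},g\rangle=2^{1/4}h^{-1/2}\int e^{-\pi\zeta^2/h^2}\mathbf e(-\zeta T)\,\hat g(x+\zeta)\,d\zeta.$$

Move the contour to $\operatorname{Im}\zeta=\eta$ and use (5). For $T_0\le T\le\tau(x)-T_0$,

$$|\langle\phi_{x,T},g\rangle|\le C\exp\big(\pi\eta^2/h^2-2\pi\eta(\tau(x)-T)\big)\le Ce^{-\pi\lambda^{1/4}}.$$

Let $\Pi$ project orthogonally onto the span of all light $b_k$. A unit vector in this span is a sum of one vector per group, with squared norms totalling at most $\kappa^2$. Therefore

$$\|\Pi\phi_{x,T}\|\le C\kappa\sqrt{1+4s\lambda}\,e^{-\pi\lambda^{1/4}}=o(1).$$

In the same range, $\|\phi_{x,T}\|^2=1-o(1)$, because $hT_0\to\infty$.

The reflection $g_t\mapsto\overline{g_{N-1-t}}$ preserves $|\hat g|$ on the real line. Both estimates thus also hold with $1-1/N-T$ in place of $T$. The two time ranges are disjoint, since $\tau\le\lambda^{-2}$. By (6),

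$$n(D)=\operatorname{tr}(I-\Pi)=\iint\|(I-\Pi)\phi_{x,T}\|^2\,dx\,dT\ge(2-o(1))\int_0^N(\tau-2T_0)\,dx.$$

Together with (4), this proves (3). ∎

### C.5 Proof of Lemma 5

We construct the dual basis. Fix a small $\epsilon>0$. Constants $C,c$ may depend on $\epsilon$ and $Y$.

For smooth $\psi$ supported in $(0,1)$, put $\hat\psi(x)=\int\psi(u)\mathbf e(xu)\,du$. Associate with $\psi$ the sampled vector $b_t=N^{-1/2}\psi((t+\frac12)/N)$. Poisson summation gives

$$|\langle b,a(x)\rangle|\le\sum_{k\in\mathbb Z}|\hat\psi(x+kN)|.\tag{7}$$

**Step 1: an orthonormal system.** For $0\le j\le M=\lceil2\lambda/\epsilon\rceil$, let $u_j$ be $e^{-\epsilon j}/100$ rounded to a multiple of $1/N$.

Choose a real function $\beta$ of Gevrey class $3/2$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\beta(v)^2+\beta(-v)^2=1$. Put $\beta_j(v)=\beta(4v/(\epsilon u_j))$. For $j\ge1$, let

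$$w_j(u)=\beta_j(u-u_j)\beta_{j-1}(u_{j-1}-u),\qquad\ell_j=2(u_{j-1}-u_j).$$

Band $j$ consists of the packets

$$\psi_{j,\xi}(u)=\ell_j^{-1/2}\big[w_j(u)\,\mathbf e(-\xi(u-u_j))+w_j(1-u)\,\mathbf e(-\xi(u-1+u_j))\big]$$

with $\xi\in[0,N)\cap(\mathbb Z+\frac12)/\ell_j$. We call the two summands the left and right halves. With $\ell_0=1-2u_0$, band $0$ consists of

$$\psi_{0,\xi}(u)=\ell_0^{-1/2}\beta_0(u-u_0)\beta_0(1-u_0-u)\,\mathbf e(-\xi(u-u_0)),\qquad\xi\in[0,N)\cap\mathbb Z/\ell_0.$$

The sampled packets are orthonormal. If $\beta$ were the step function, they would be discrete Fourier bases on disjoint coordinate sets. To compare the two cases, consider a pair of sample points $(u_j+v,\,1-u_j+v)$ with $|v|<\epsilon u_j/4$. On this pair, packets of bands $j$ and $j+1$ are multiples of

$$(\beta_j(v),\beta_j(-v))\quad\text{and}\quad(\beta_j(-v),-\beta_j(v)),$$

with multipliers independent of $\beta$. These two vectors are orthonormal for both choices of $\beta$. Hence a unitary acting within such pairs maps one system to the other.

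It also follows that the orthogonal complement is supported within $2u_M$ of the endpoints. Append an orthonormal basis of it, called the *end vectors*, to obtain a unitary matrix $\Psi$.

Gevrey regularity shows that each half of a packet, and each packet of band $0$, satisfies

$$|\hat\psi(x)|\le C\sqrt{u_j}\exp\big(-c|u_j(x-\xi)|^{2/3}\big).\tag{8}$$

**Step 2: two profiles.** Choose a trigonometric polynomial $q\ge0$ with $q\ge1$ on $Y$ and mean $\bar q\le\delta+\epsilon$. Write $q=\bar q+\operatorname{Re}q_+$, where $q_+$ has only positive frequencies.

Choose an even function $\varphi\ge0$ with

$$\varphi(0)=0,\qquad\varphi(v)\ge1\ \text{ for }|v|\ge1,\qquad K:=\int\varphi(v)v^{-2}dv\le2+\epsilon,$$

of the form $\varphi(v)=\varphi_\infty+\int m(\omega)\mathbf e(\omega v)\,d\omega$ with $m\in C_c^\infty$ real and even. For example, let $\chi$ be the convolution of $1_{[-1+\alpha,1-\alpha]}$ with a narrow, even, real, band-limited Schwartz kernel of integral one. Take $\varphi=(1+\alpha)(1-\chi/\chi(0))^2$. As the kernel narrows, $K\to2(1+\alpha)/(1-\alpha)$, so a small $\alpha$ works.

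Put $\varphi_+(v)=\varphi_\infty+2\int_0^\infty m(\omega)\mathbf e(\omega v)\,d\omega$. This function is bounded and has real part $\varphi$. Since $K=-2\pi^2\int|\omega|m(\omega)\,d\omega$, for all real $v$ we have

$$\varphi_+(v)=-\mathrm iKv/\pi+O(v^2),\qquad\varphi(v)=O(v^2).\tag{9}$$

**Step 3: suppressing the tails.** We modify only the bands with $u_j\le\lambda^{-5}$. For these, set

$$\mu_j=(1+\epsilon)\lambda+\tfrac12\ln u_j,\qquad\tau_j=(1-\epsilon)u_j,\qquad R_j=\frac{\mu_j\bar qK}{2\pi^2\tau_j}.$$

Then $\mu_j\asymp\lambda$ and $R_j\asymp\lambda/u_j\ge\lambda^6$. With $v=(x-\xi)/R_j$ and $n=\lceil\lambda^3\rceil$, define

$$\Phi(x)=\bar q\,\varphi_+(v)+\varphi(v)\,q_+(x/\Omega),\qquad H(x)=\mathbf e(-\tau_j(x-\xi))\Big(1-\frac{\mu_j\Phi(x)}n\Big)^n.$$

Multiply the transform of the left half by $H$ and that of the right half by $\overline H$.

We first check the supports. Since $R_j\gg\Omega\asymp\lambda^4$, the function $\Phi$ is the transform of a finite measure on $[0,C\lambda^{-4}]$. So $H$ is the transform of a finite measure on $[-\tau_j,C/\lambda]$. The left half was supported in $[(1-\epsilon/4)u_j,2u_j]$, and therefore stays inside $(0,1)$. The right half is symmetric.

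The function $\Phi$ is bounded, and $\operatorname{Re}\Phi=\varphi(v)q(x/\Omega)\ge0$. Hence

$$H=e^{-Z}(1+O(1/\lambda)),\qquad Z=\mu_j\Phi+2\pi\mathrm i\tau_j(x-\xi).$$

By (9) and the choice of $R_j$, the linear term of $Z$ cancels, leaving $Z=O(\mu_jv^2)$. As $\operatorname{Re}Z\ge0$, we get

$$|H-1|\le\frac C\lambda\big(1+u_j^2(x-\xi)^2\big),\tag{10}$$

$$|H|\le2e^{-\mu_j}\quad\text{if }x/\Omega\in Y\text{ and }|x-\xi|\ge R_j.\tag{11}$$

**Step 4: conditioning.** Let $\Psi'$ be the modified matrix, and let $\Delta_\xi$ be the change in one column of band $j$. The centers $\xi$ have spacing $1/\ell_j\asymp1/u_j$. By (7), (8) and (10),

$$\sup_x\sum_\xi|\langle a(x),\Delta_\xi\rangle|\le\frac{C\sqrt{u_j}}\lambda,\qquad\int_0^N|\langle a(x),\Delta_\xi\rangle|\,dx\le\frac C{\lambda\sqrt{u_j}}.$$

Parseval's identity and the Schur test bound the operator norm of the change in this band by $C/\lambda$. There are $O(\lambda)$ bands, so Cauchy–Schwarz gives $\|\Psi'-\Psi\|\le C\lambda^{-1/2}$.

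Thus $B=(\Psi'^\dagger)^{-1}$ has singular values $1+O(\lambda^{-1/2})$, and a scalar multiple of it is a $\kappa$-basis. The coefficients of $a(x)$ in $B$ are its inner products with the columns of $\Psi'$.

**Step 5: sparsity.** Let $x/\Omega\in Y$, and measure distances modulo $N$. Since $N/\Omega$ is an integer, every point $x+kN$ in (7) satisfies the same condition.

- Discard the end vectors. Their coefficients have total squared modulus at most $4u_M+O(1/N)\le\sigma^2/20$.
- In each of the $O(\ln\lambda)$ unmodified bands, keep the centers within $\lambda^{7/4}/u_j$ of $x$. This keeps $o(\lambda^2)$ terms. By (8), the discarded coefficients have norm $o(\sigma)$.
- In each modified band, keep the centers within $R_j$ of $x$. By (8) and (11), the moduli of the discarded coefficients sum to at most $Ce^{-\mu_j}\sqrt{u_j}=C\sigma^{1+\epsilon}$ per band.

The total error is at most $\sigma$ when $\sigma$ is small.

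It remains to count the terms kept in the modified bands. With absolute constants in $O(\epsilon)$, band $j$ keeps at most

$$2R_j\ell_j+1\le\Big(\frac{4\delta}{\pi^2}+O(\epsilon)\Big)\epsilon\mu_j+1$$

terms. Moreover,

$$\sum_j\epsilon\mu_j\le\int_0^{2\lambda}\big((1+\epsilon)\lambda-v/2\big)\,dv+O(\lambda)=(1+2\epsilon)\lambda^2+O(\lambda).$$

The total number of terms is therefore at most $(4\delta/\pi^2+O(\epsilon)+o(1))\lambda^2$. Choosing $\epsilon$ small in terms of $\epsilon_0$ completes the proof. ∎
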